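\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{lemma}{\it Lemma}[section]
\newtheorem{corollary}{\it Corollary}[section]
\newtheorem{remark}{\it Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Discrete isochrony and the dilogarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which potentials $V\in\mathcal{C}^2(\R)$ all the solutions to the discrete Euler-Lagrange equation $x_{k+1}-2x_k+x_{k-1}=-\varepsilon^2V'(x_k)$ are periodic. We assume that $V''$ has finite limits at $\pm\infty$. We also assume either that $V''$ tends to one of them with a nonzero asymptotic expansion in exponentials or in powers, or that it tends to one of them from one side and that the small oscillations make a single turn per period. We prove that $V$ is then quadratic or, up to an affine change of variable and a constant, equal to $\varepsilon^{-2}(x^2+\Li_2(-e^x))$. No bound on the period is assumed. In particular, the only globally periodic recurrences $y_{k+1}y_{k-1}=R(y_k)$ with $R$ positive, analytic and algebraic on $]0,\infty[$ are monomial or equivalent to the five-cycle of Lyness. Finally, for $n$ particles with a central pair potential whose second derivative has a finite limit, periodicity of all the solutions forces a quadratic lagrangian, for every scale derivative leading to real equations.
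\end{abstract}

\maketitle

\section{Introduction}

In the discrete calculus of variations which stems from \cite{Cre,CFT}, the role of the velocity is played by a scale derivative
\begin{equation}
\Box_\varepsilon\mathbf{x}(t)=\frac1\varepsilon\sum_{j=-N}^N\gamma_j\,\mathbf{x}(t+j\varepsilon),\qquad \sum_j\gamma_j=0,\quad\sum_jj\gamma_j=1.
\label{box}
\end{equation}
We work on the whole time axis, so that no truncation is needed. Ryckelynck and Smoch \cite{RS} solved the classical and discrete Euler-Lagrange equations (C.E.L. and D.E.L.) for quadratic lagrangians of $n$ particles. They found when all the pseudo-periodic solutions are periodic, and they built choreographies in this way. We study the converse question: if all the solutions are periodic, must the lagrangian be quadratic?

For C.E.L. the answer is negative, even for one particle on a line. Isochronous potentials depend on an arbitrary function \cite{Ur,GZ}. An algebraic example is $V=X^2/2$, where $x=X+c\sqrt{1+X^2}$ and $0<|c|<1$. For the same particle and the forward difference, D.E.L. on a grid of step $\varepsilon$ is the recurrence
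\begin{equation}
x_{k+1}+x_{k-1}=f(x_k),\qquad f(x)=2x-\varepsilon^2V'(x).
\label{del}
\end{equation}
Here also the answer is negative. When $f(x)=\log(1+e^x)$, the numbers $y_k=e^{x_k}$ satisfy $y_{k+1}y_{k-1}=1+y_k$, and all the solutions have period $5$ \cite{Ly}. The corresponding potential is
\[
V(x)=\varepsilon^{-2}\left(x^2+\Li_2(-e^x)\right).
\]
Our main result, Theorem \ref{main}, states that this is the only exception, whatever the period, among the potentials for which $V''$ has finite limits at $\pm\infty$ and one of three further conditions holds. The first two conditions require a nonzero asymptotic expansion at one end. The third one requires that a limit be approached from one side and that the small oscillations make one turn per period.

In the form $y_{k+1}y_{k-1}=R(y_k)$, the problem was raised by Kulenovi\'c and Ladas \cite{KL}, and Mestel \cite{Me} treated the periods $p\leq5$. Other results on global periodicity deal with particular families of recurrences, see \cite{CL,CGM}. To our knowledge, no classification was available in which both the period and the function are left free. Two facts show what has to be overcome. First, infinitely many piecewise linear functions $f$ make all the solutions periodic \cite{BBR,LR}, for instance $f(x)=|x|$ with period $9$. Second, analogues of the recurrence of Lyness with irrational exponents are approximately periodic \cite{La}.

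Our method is to send one initial value to infinity while keeping the other fixed. Exactly two terms in a period remain finite, and their sum may be computed along either of the two arcs of the cycle which join them. Each computation involves only the behaviour of $f$ at infinity, whereas passing from one to the other involves the value of $f$ at an arbitrary point. The comparison yields a closed formula for $f$, whose complex singularities can then be counted.

The paper proceeds as follows. Section 2 states the classification and studies D.E.L. at infinity. Section 3 derives the closed formula under each of the three conditions. Section 4 examines the singularities and completes the proof. Section 5 turns to $n$ particles in $\R^d$ and to general operators $\Box_\varepsilon$.

\section{Isochronous potentials and the equations of motion at infinity}

\subsection{The classification}

Let $V\in\mathcal{C}^2(\R)$ and $\varepsilon>0$. We say that $V$ is \emph{isochronous} if every real solution $(x_k)_{k\in\Z}$ to (\ref{del}) is periodic. We write $x_j(s,t)$ for the solution with $x_0=s$ and $x_1=t$. The mapping $F(s,t)=(t,f(t)-s)$ is an orientation-preserving $\mathcal{C}^1$ diffeomorphism of $\R^2$, and $F^j=(x_j,x_{j+1})$.

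We use two classical theorems. A homeomorphism of a connected manifold, all of whose points are periodic, has finite order \cite{Mo}. An orientation-preserving homeomorphism of finite order of the closed disk is conjugate to a rotation \cite{CK}. By the first one, if $V$ is isochronous then $F$ has a finite order $p$, which we call the \emph{period}. Clearly $p\geq3$. We say that $V$ \emph{makes a single turn} if it has a critical point $x_*$ such that $f'(x_*)=2\cos(2\pi/p)$, that is, if one small oscillation lasts $p$ steps.

Our standing assumption is
\begin{itemize}
\item[(H)] $f'$ has finite limits $a$ at $+\infty$ and $b$ at $-\infty$.
\end{itemize}
The \emph{tails} are the functions $f'(x)-a$ and $f'(-x)-b$, considered as $x\to+\infty$. Below, $0<\alpha_1<\alpha_2<\ldots$ is a finite sequence or a sequence tending to infinity, and the $d_i$ are real numbers with $d_1\neq0$. The three conditions are the following.
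\begin{itemize}
\item[(E)] One tail is equal to $\sum_{\alpha_i<A}d_ie^{-\alpha_ix}+O(e^{-Ax})$ for all $A>0$.
\item[(P)] One tail is equal to $\sum_{\alpha_i<A}d_ix^{-\alpha_i}+O(x^{-A})$ for all $A>0$.
\item[(S)] One tail is eventually nonnegative or eventually nonpositive, and $V$ makes a single turn.
\end{itemize}

\begin{theorem}
Let $V\in\mathcal{C}^2(\R)$ be isochronous with period $p$. We assume (H) and one of the conditions (E), (P), (S). Then either $V$ is quadratic, with $\varepsilon^2V''=4\sin^2(\pi q/p)$ for some integer $0<q<p/2$, or $p=5$ and
\begin{equation}
\varepsilon^2V(x)=(x-c)^2+\lambda^2\Li_2\left(-e^{(x-c)/\lambda}\right)+\mathrm{const}
\label{dilog}
\end{equation}
for some $c\in\R$ and $\lambda\in\R^\star$. Conversely, all these potentials are isochronous.
\label{main}
\end{theorem}

The converse and the case of an affine $f$ are elementary. The rest of the proof occupies Sections 2.2 to 4. Let us first give a consequence.

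\begin{corollary}
Let $R:\,]0,\infty[\,\to\,]0,\infty[$ be real-analytic. We assume that $R$ is algebraic, or is a quotient of two finite linear combinations of real powers of $y$. Then all the positive solutions to $y_{k+1}y_{k-1}=R(y_k)$ are periodic if and only if
\[
R(y)=c\,y^{2\cos(2\pi q/p)}\quad\mbox{or}\quad R(y)=c^2\left(1+(y/c)^{1/\lambda}\right)^\lambda,
\]
where $c>0$, $\lambda\neq0$, and $p,q$ are integers with $0<q<p/2$.
\end{corollary}

\begin{proof}
The function $f(x)=\log R(e^x)$ satisfies (H), and its tails are convergent series of decaying exponentials. If such a series is zero, then $f$ is affine by analyticity. Otherwise (E) holds.
\end{proof}

\subsection{The limit equation}

From now on and until the end of Section 4, $V$ is isochronous, (H) holds and \emph{$f$ is not affine}. The assumptions and the conclusion of Theorem \ref{main} are invariant under affine changes of the unknown $x$ in (\ref{del}).

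We set $f_\infty(x)=ax$ for $x\geq0$ and $f_\infty(x)=bx$ for $x\leq0$, and we consider
\begin{equation}
u_{j+1}+u_{j-1}=f_\infty(u_j).
\label{trop}
\end{equation}
If $u_j(s,t)$ is the solution with data $(s,t)$, then $x_j(s,t)=u_j(s,t)+o(|s|+|t|)$. Hence all the solutions to (\ref{trop}) are $p$-periodic. Let $v$ be the one with $v_0=0$ and $v_1=1$. When $v_j\neq0$, we denote by $\sigma_j$ its sign and we set $c_j=f_\infty'(v_j)\in\{a,b\}$. For these indices, $\sigma_jx_j(s,t)\to+\infty$ and $f'(x_j)\to c_j$ as $t\to+\infty$. All such limits are locally uniform w.r.t. $s$.

\begin{proposition}
The sequence $v$ has exactly two zeros modulo $p$, namely $0$ and some $r$ with $2\leq r\leq p-2$. We have $v_1=v_{r-1}=1$ and $v_{r+1}=v_{p-1}=-1$. After a translation of $x$,
\begin{equation}
f(x)-f(-x)=(a+b)x\quad\mbox{and}\quad\lim_{t\to+\infty}x_r(s,t)=-s.
\label{sym}
\end{equation}
\label{propsym}
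\end{proposition}

\begin{proof}
We compactify $\R^2$ by the circle of directions. Then $F$ extends to a homeomorphism of order $p$ of the closed disk, which acts on the boundary through (\ref{trop}). It is conjugate to a rotation, so every direction has least period $p$. At a zero $j$ of $v$, the vector $(v_j,v_{j+1})$ has direction $(0,1)$ or $(0,-1)$. Therefore $v$ has at most two zeros modulo $p$.

The identity $DF^p=\mathrm{Id}$ says that the product of the $p$ matrices $\left(\begin{smallmatrix}0&1\\-1&f'(x_j)\end{smallmatrix}\right)$ is trivial. If $0$ were the only zero of $v$, letting $t\to+\infty$ would show that $f'(s)$ is constant. So there is a second zero $r$, and $v_{r-1}=-v_{r+1}>0$. As in \cite[Theorem 3.4]{LR}, reversibility gives $v_{r-j}=v_{r-1}v_j$, and $j=r-1$ yields $v_{r-1}=1$.

The sequence $z_j=\partial_sx_j$ is $p$-periodic and satisfies $z_{j+1}+z_{j-1}=f'(x_j)z_j$, with $z_{-1}=f'(s)$, $z_0=1$ and $z_1=0$. Let $t\to+\infty$. Solving forwards, we see that $z_{r-1}$ tends to a constant $A$. The conservation of the Wronskian with $v$ in the limit equation gives $z_r\to-1$. Solving backwards from the index $p$, we see that $z_j+f'(s)v_j$ has a limit independent of $s$ for $r\leq j\leq p$, so that $z_{r+1}\to B+f'(s)$ with $B$ constant. The equation of index $r$ now shows that
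\[
f'(s)+f'(x_r(s,t))\to-A-B,\qquad x_r(s,t)=C(t)-s+o(1),
\]
where $C(t)=x_r(0,t)$. If $C(t)$ were unbounded as $t\to+\infty$, then $f'$ would be constant by (H). Each limit point $C$ of $C(t)$ satisfies $f'(s)+f'(C-s)=-A-B$. Two distinct limit points would make $f'$ periodic, hence constant. Thus $C(t)$ converges, and a translation of $x$ reduces its limit to $0$. Letting $s\to+\infty$ gives $-A-B=a+b$, and (\ref{sym}) follows.
\end{proof}

Changing $x$ into $-x$ exchanges $r$ and $p-r$, so we assume that $r\leq p-r$. We introduce the two arcs $I=\{1,\ldots,r-1\}$ and $J=\{r+1,\ldots,p-1\}$, and we set
\[
g(x)=f(x)-ax,\qquad\varphi=g',\qquad\xi_j=\sigma_jx_j,\qquad E(s,t)=s+x_r(s,t).
\]
By (\ref{sym}), the two tails are $\varphi$ and $-\varphi$, and
\begin{equation}
x_{j+1}+x_{j-1}-c_jx_j=g(\xi_j),\qquad j\in I\cup J.
\label{forced}
\end{equation}
We multiply (\ref{forced}) by $v_j$ and we sum over each arc. This gives, for all $(s,t)\in\R^2$,
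\begin{equation}
E=\sum_{j\in I}v_jg(\xi_j)=-\sum_{j\in J}v_jg(\xi_j).
\label{key}
\end{equation}

Let us describe the solutions to (\ref{forced}) when $g$ is replaced by $0$. On $I$, the solution starting from the values $(s,t)$ at the indices $(0,1)$ has the shape $v_j(t-\mu_js)$. On $J$, we put $\tau=t-f(s)=-x_{p-1}$. The solution ending with the values $(-\tau,s)$ at the indices $(p-1,p)$ has the shape $v_j(\tau+\nu_js)$. We have $\mu_1=\nu_{p-1}=0$, and the conservation of Wronskians reads
\begin{equation}
v_jv_{j+1}(\mu_{j+1}-\mu_j)=1,\qquad v_jv_{j+1}(\nu_j-\nu_{j+1})=1,
\label{wr}
\end{equation}
for consecutive indices in $I$ and in $J$ respectively. We set $\theta_j(s)=\mu_js$ for $j\in I$ and $\theta_j(s)=f(s)-\nu_js$ for $j\in J$. Since $f'$ is bounded, differentiating (\ref{forced}) gives, uniformly on $\R^2$,
\begin{equation}
d\xi_j=|v_j|\left(dt-\theta_j'(s)\,ds\right)+O\left(\max_{k\in I\cup J}|\varphi(\xi_k)|\right).
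\label{dxi}
\end{equation}

\begin{lemma}
\begin{enumerate}
\item If $g$ has a finite limit at $+\infty$, this limit is $0$.
\item Two distinct zeros of a nonzero solution to (\ref{trop}) differ by at least $r$.
\item There exists $j_*\in I$ such that $\mu_{j_*}$ is strictly greater than all the other $\mu_j$, or strictly smaller than all of them.
\end{enumerate}
\label{lem}
\end{lemma}

\begin{proof}
1. If the limit is not $0$, then (\ref{key}) and $E\to0$ give $\sum_Iv_j=\sum_Jv_j=0$. Summing (\ref{trop}) over $I$ and over $J$, we then obtain $(a-b)\sum_I|v_j|=-4$ and $(a-b)\sum_J|v_j|=4$, which is absurd.

2. A nonzero solution having a zero is a positive multiple of a shift of $v$, and $r\leq p-r$.

3. We may suppose that $r\geq3$. Let $\mu_*$ be one of the $\mu_j$ of largest modulus. It is not $0$, by (\ref{wr}). At $(s,t)=(1/\mu_*,1)$ all the numbers $t-\mu_js$ are nonnegative, so $u_j(s,t)=v_j(t-\mu_js)$ for $j\in I$. By the second statement, only one of them vanishes.
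\end{proof}

\section{A closed formula for the force}

By an \emph{exponential polynomial} we mean a finite linear combination of functions $e^{\beta s}$, with real coefficients and real exponents.

\subsection{The case of exponential tails}

\begin{proposition}
We assume (E). Then $E(s,t)$ has, as $t\to+\infty$, an asymptotic expansion $\sum_{\kappa>0}P_\kappa(s)e^{-\kappa t}$, where the $P_\kappa$ are exponential polynomials which are not all zero. For each $\kappa$ there is an exponential polynomial $Q_\kappa$ such that
\begin{equation}
P_\kappa(s)=Q_\kappa(s)\,e^{\kappa f(s)},\qquad\forall s\in\R.
\label{PQ}
\end{equation}
\label{propE}
\end{proposition}

\begin{proof}
We may suppose that the expansion in (E) is that of $\varphi$. By Lemma \ref{lem}, $g$ has the expansion $-\sum_id_i\alpha_i^{-1}e^{-\alpha_ix}$, without constant term. By (\ref{forced}), for $j\in I$ the difference $\xi_j-|v_j|(t-\mu_js)$ is a linear combination of $g(\xi_1),\ldots,g(\xi_{j-1})$. By induction, each $g(\xi_j)$ has an expansion in exponentials $e^{-\ell(s,t)}$, where $\ell$ is a sum of one or several of the linear forms $\alpha_i|v_k|(t-\mu_ks)$, $k\in I$. Only finitely many of these sums have their coefficient of $t$ below a given bound. With (\ref{key}), this gives the expansion of $E$.

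The ratio of the two coefficients of such a sum is a weighted mean of the $\mu_k$ involved. Hence the form $\alpha_1|v_{j_*}|(t-\mu_{j_*}s)$ is obtained in one way only. Its exponential occurs in $E$ with the coefficient $-v_{j_*}d_1/\alpha_1\neq0$.

The same induction, performed backwards along $J$, gives an expansion $\sum_\kappa Q_\kappa(s)e^{-\kappa\tau}$ of $E$. Since $\tau=t-f(s)$, the uniqueness of expansions for fixed $s$ yields (\ref{PQ}).
\end{proof}

\subsection{The case of power tails}

\begin{proposition}
We assume (P). Then $f$ is a rational function.
\label{propP}
\end{proposition}

\begin{proof}
The function $g$ has an expansion in powers of $x$ of exponents less than $1$, with possibly a term in $\log x$. If $\alpha_1>1$ it has no constant term, by Lemma \ref{lem}. In all cases its part $g_1$ of highest degree satisfies $g_1'=\pm d_1x^{-\alpha_1}$, the logarithm being given the degree $0$.

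We repeat the previous induction in a narrow cone $|s|\leq\eta t$. It gives an expansion of $E$ in terms $t^{-\beta}(\log t)^mA_{\beta,m}(s/t)$, with $A_{\beta,m}$ analytic near $0$ and with finitely many terms below each bound on $\beta$. The part of highest degree is $\sum_Iv_jg_1(|v_j|(t-\mu_js))$. It is not zero. Indeed, its derivative w.r.t. $t$ is a combination of the functions $(t-\mu_js)^{-\alpha_1}$, these functions are linearly independent for distinct $\mu_j$, and $\mu_{j_*}$ occurs only once.

For fixed $s$, we replace each $A_{\beta,m}$ by its Taylor series. Distinct triples $(\beta,m,l)$ give distinct monomials $s^lt^{-\beta-l}(\log t)^m$. We thus obtain a nonzero expansion, and the arc $J$ gives another one:
\[
E\sim\sum_\kappa t^{-\kappa}P_\kappa(s,\log t),\qquad E\sim\sum_\kappa\tau^{-\kappa}Q_\kappa(s,\log\tau).
\]
Here the $P_\kappa(s,L)$ and $Q_\kappa(s,L)$ are polynomials. Let $\kappa$ be the least exponent with $P_\kappa\neq0$. It is positive since $E\to0$. We substitute $\tau=t-f(s)$ and we compare. We find that $\kappa$ is also the least exponent of the second expansion, and that
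\[
P_{\kappa+1}-Q_{\kappa+1}=f(s)\left(\kappa Q_\kappa-\partial_LQ_\kappa\right).
\]
The polynomial in parentheses is not zero, so $f$ is rational.
\end{proof}

\subsection{The case of a single turn}

No expansion is available under (S). We replace it by a positivity argument.

\begin{lemma}
If $V$ makes a single turn, then $v_j>0$ on $I$ and $v_j<0$ on $J$.
\label{nodal}
\end{lemma}

\begin{proof}
Let $H(s,t)$ be the symmetric operator on $p$-periodic sequences defined by $(Hz)_j=f'(x_j)z_j-z_{j+1}-z_{j-1}$. Since $DF^p=\mathrm{Id}$, its kernel has dimension $2$ for all $(s,t)$. So the number of its negative eigenvalues is constant. At $(x_*,x_*)$ the eigenvalues are $2\cos(2\pi/p)-2\cos(2\pi m/p)$, $0\leq m<p$, and this number is $1$.

The limit $H_\infty$ of $H(0,t)$ as $t\to+\infty$ has therefore at most one negative eigenvalue. Its kernel contains $v$ and has dimension at most $2$. Let $(\lambda_j)$ be constant on each maximal cyclic interval where $v$ has a fixed strict sign, and let $z_j=\lambda_jv_j$. Then
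\[
\langle H_\infty z,z\rangle=\sum_jv_jv_{j+1}(\lambda_{j+1}-\lambda_j)^2\leq0.
\]
Hence there are at most three such intervals. Their number is even, because $v$ changes sign at its zeros.
\end{proof}

\begin{proposition}
Condition (S) implies condition (E).
\label{propS}
\end{proposition}

\begin{proof}
By Lemma \ref{nodal} and (\ref{wr}), the $\mu_j$ are distinct, and so are the $\nu_j$. Since $f'$ takes infinitely many values, we may fix $s_0$ such that the linear forms $\Lambda_j=|v_j|(dt-\theta_j'(s_0)ds)$, $j\in I\cup J$, are pairwise non-proportional. We set $\Psi_j(t)=|\varphi(\xi_j(s_0,t))|$ and $\Psi=\sum_j\Psi_j$.

\emph{First step: $\Psi$ does not decay faster than all exponentials.} Let $\mathbf{n}_j$ be the unit vector such that $\Lambda_j(\mathbf{n}_j)=|\Lambda_j|$. We choose $0<\delta<1/10$ such that $|\Lambda_k(\mathbf{n}_j)|\leq(1-6\delta)|\Lambda_k|$ for $k\neq j$. The $\xi_j$ are Lipschitz and $\varphi$ is uniformly continuous. So (\ref{dxi}) provides $h,\eta>0$ with the following property: if $\Psi(T)\leq\eta$, then $|d\xi_j-\Lambda_j|\leq\delta|\Lambda_j|$ for all $j$ on the disk of radius $2h$ centered at $(s_0,T)$.

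Let $B(T)$ be the closed disk of radius $h$ centered at $(s_0,T)$, and let $m(T)$ be the largest of the oscillations of the functions $g(\xi_j)$ on $B(T)$. Suppose that $\Psi(T)\leq\eta$. Let $\Gamma_j$ be the segment with center $(s_0,T)$, direction $\mathbf{n}_j$ and half-length $(1+4\delta)h$. The inequalities $(1+4\delta)(1-5\delta)\leq1-\delta$ and $(1+\delta)^2\leq(1+4\delta)(1-\delta)$ show respectively that
\[
\xi_k(\Gamma_j)\subset\xi_k(B(T))\ \mbox{ for }k\neq j,\qquad\xi_j(B(T-\delta h))\subset\xi_j(\Gamma_j).
\]
By (\ref{key}), we have $\sum_{I\cup J}v_kg(\xi_k)=0$ on $\Gamma_j$. Hence, for a constant $C$ independent of $T$,
\begin{equation}
\Psi(T)\leq\eta\quad\Longrightarrow\quad m(T-\delta h)\leq C\,m(T).
\label{doubling}
\end{equation}

If $m(T)=0$, then $\Psi(T)=0$, because the $d\xi_j$ never vanish. Iterating (\ref{doubling}) and using $\xi_1=t$, we find in this case that $g$ is constant on $]-\infty,T]$. Since $g$ is not constant, $m(T)>0$ for large $T$. Now $\Psi(T)\to0$, so (\ref{doubling}) gives $m(T_0+l\delta h)\geq C^{-l}m(T_0)>0$ for a large $T_0$ and all integers $l\geq0$. On the other hand, (\ref{dxi}) gives $m(T)\leq K\int_{T-K}^{T+K}\Psi$ for some $K$ and all large $T$. Therefore
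\[
\kappa=\inf\left\{\beta\in\R:\int_0^\infty e^{\beta t}\Psi(t)\,dt=\infty\right\}
\]
is finite. It is nonnegative since $\Psi$ is bounded.

\emph{Second step: averaging.} We borrow a device of Patterson \cite{Pa}. We divide $[0,\infty[$ into successive intervals of length at least $1$, and we define a continuous weight $w>0$ by $w'/w=\kappa+1/l$ on the $l$-th interval. We take each interval so long that it contributes at least $1$ to $\int w\Psi$. Then $w(t+u)/w(t)\to e^{\kappa u}$ as $t\to+\infty$, locally uniformly w.r.t. $u$. Moreover
\[
M(\lambda)=\int_0^\infty e^{-\lambda t}w(t)\Psi(t)\,dt
\]
is finite for $\lambda>0$ and tends to infinity as $\lambda\to0$. For a function $G(t)$, we write $\langle G\rangle_\lambda=M(\lambda)^{-1}\int_0^\infty e^{-\lambda t}wG\,dt$. Along some sequence $\lambda\to0$, each $\langle\Psi_j\rangle_\lambda$ has a limit $A_j\geq0$, and $\sum_jA_j=1$. Bounded intervals of $t$ do not contribute to such limits.

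We fix $s\in\R$. By (\ref{dxi}), for large $t$ we have $\xi_j(s,t)=\xi_j(s_0,\chi_j(t))$, where $t-\chi_j(t)\to\theta_j(s)-\theta_j(s_0)$ and $\chi_j'(t)\to1$. A change of variable gives
\[
\left\langle|\varphi(\xi_j(s,\cdot))|\right\rangle_\lambda\longrightarrow A_je^{\kappa(\theta_j(s)-\theta_j(s_0))}.
\]
Now we differentiate (\ref{key}). Since $\varphi$ has a fixed sign near $+\infty$, we obtain $\sum_{I\cup J}v_j|\varphi(\xi_j)|\,d\xi_j=0$ for large $t$. We average its two components and we use (\ref{dxi}). With $B_j=v_j^2A_je^{-\kappa\theta_j(s_0)}\geq0$, we find for all $s$
\begin{equation}
\sum_IB_je^{\kappa\theta_j(s)}=\sum_JB_je^{\kappa\theta_j(s)},\qquad
\sum_IB_j\theta_j'(s)e^{\kappa\theta_j(s)}=\sum_JB_j\theta_j'(s)e^{\kappa\theta_j(s)}.
\label{avg}
\end{equation}
The $B_j$ are not all zero. By the first equation, each arc carries a positive $B_j$. If $\kappa=0$, the second equation shows that $f'$ is constant, which is excluded. So $\kappa>0$, and the first equation reads
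\[
e^{\kappa f(s)}=\frac{\sum_IB_je^{\kappa\mu_js}}{\sum_JB_je^{-\kappa\nu_js}}.
\]
Thus $f$ is analytic and $\varphi$ is, near $+\infty$, a convergent series of decaying exponentials. This series is not zero, because $f$ is not affine.
\end{proof}

\begin{remark}\rm
Theorem \ref{main} applies to every isochronous $V\in\mathcal{C}^2(\R)$ which makes a single turn and whose second derivative is monotone near each end. Indeed, (H) is then automatic. The fact that $H(s,t)$ has only one negative eigenvalue does not depend on (H). Restricting $H(s,s)$ to the indices $0$ and $1$, we get $f'(s)\geq-1$. Next, neither limit of $f'$ exceeds $2$, since a solution with $x_0=x_1$ far out would otherwise be strictly monotone for $k\geq1$.
\end{remark}

\section{Singularities of the force and end of the proof}

Formula (\ref{PQ}) still allows arbitrary real exponents. We first prove that they are commensurable.

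\begin{proposition}
We assume (E). After a dilation of $x$, we have $a,b\in\mathbb{Q}$ and
\begin{equation}
e^{f(x)}=y^bS(y),\qquad y=e^x,
\label{alg}
\end{equation}
where $S$ is a nonconstant rational function which is finite and nonzero at $0$.
\label{propalg}
\end{proposition}

\begin{proof}
We choose $\kappa$ with $P_\kappa\neq0$. By (\ref{PQ}), $e^{\kappa f}$ extends to the meromorphic function $P_\kappa/Q_\kappa$. Its zeros and poles are not real and lie in a vertical strip. Hence $f$ is holomorphic, with bounded derivative, on the union of a thin strip around $\R$ and of two half-planes $|\re z|\geq L$. On the right half-plane, $g$ is an absolutely convergent series of decaying exponentials. On the left one, $f(z)=bz+g(-z)$.

If $P_\kappa/Q_\kappa$ had neither zeros nor poles, then $f$ would be affine by Hadamard's factorization theorem. So the meromorphic function $f'$ has poles. They are simple, with real residues. Let $\rho$ be one of these residues and let $\omega=2i\pi\rho$.

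For \emph{every} $\kappa$ with $P_\kappa\neq0$, the function $\kappa f'$ is the logarithmic derivative of a meromorphic function. So $\kappa\rho\in\Z$ and $e^{-\kappa\omega}=1$. For real $s$, the function $E(s,\cdot)$, computed along $I$, is holomorphic on a right half-plane, and its expansion holds uniformly there. The difference $E(s,t+\omega)-E(s,t)$ is thus $O(e^{-A\re t})$ for all $A$. By the three lines theorem,
\begin{equation}
x_r(s,t+\omega)=x_r(s,t)\qquad\mbox{for $s$ bounded and $t$ large.}
\label{per}
\end{equation}

Let us call $j\in I$ \emph{good} if $|v_j|\omega$ is a period of $g$ on the right half-plane, and \emph{bad} otherwise. We claim that all the indices are good. The numbers $\hat x_k=x_k(s,t+\omega)-v_k\omega$ satisfy
\begin{equation}
\hat x_0=s,\qquad\hat x_1=t,\qquad\hat x_{k+1}+\hat x_{k-1}=\hat f_k(\hat x_k),\quad k\in I,
\label{hat}
\end{equation}
where $\hat f_k=f$ if $k$ is good, and $\hat f_k(z)=c_kz+g(\sigma_kz+|v_k|\omega)$ if $k$ is bad. For a large $M$, we consider the open set
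\[
\mathcal{D}=\{(s,t)\in\R^2:\ \xi_k(s,t)>M\mbox{ for every bad }k\}.
\]
By induction, (\ref{hat}) defines on all of $\mathcal{D}$ complex-valued real-analytic functions $\hat x_k$, with $\hat x_k-x_k=O(e^{-\alpha_1M})$. Since $v_r=0$, (\ref{per}) shows that $\hat x_r=x_r$ on the component $\mathcal{D}_0$ of $\mathcal{D}$ which contains the points $(0,t)$ with $t$ large.

Suppose that a bad index exists. We turn the initial direction in (\ref{trop}), starting from $(0,1)$, and we stop the first time that the solution $u$ vanishes at a bad index $j$. This happens because the iterates of (\ref{trop}) are homeomorphisms of the circle of directions, and for the same reason $u_j$ changes sign there. By Lemma \ref{lem}, $u_k\neq0$ for $1\leq k\leq r$, $k\neq j$. In particular $\sigma_ku_k>0$ for the other bad indices.

The component $\mathcal{D}_0$ contains all the sufficiently distant points whose direction lies in a given closed arc swept before the stopping time. We use $(\xi_j,x_{j+1})$ as coordinates on $\R^2$. For a small $\eta>0$ and a large $T$, the segment
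\[
M<\xi_j\leq\eta T,\qquad x_{j+1}=Tu_{j+1}
\]
lies in $\mathcal{D}$, and its end $\xi_j=\eta T$ is one of these distant points. So the segment lies in $\mathcal{D}_0$.

We fix $\xi_j=\xi>M$ and we let $T\to+\infty$. Each $x_k$ with $k\in I\setminus\{j\}$ tends to infinity with the sign of $u_k$. Hence $\hat x_k-x_k\to0$ for $k\leq j$, and
\[
\hat x_{j+1}-x_{j+1}\to\Delta=g(\xi+|v_j|\omega)-g(\xi).
\]
Beyond $j$, the limits of the differences obey the linear recurrence with coefficients $f_\infty'(u_k)$. Thus $\hat x_r-x_r\to\Delta u_r/u_{j+1}$. Since $u_r\neq0$, we get $\Delta=0$ for all $\xi>M$. So $j$ is good, a contradiction which proves the claim.

The imaginary periods of the nonconstant function $g$ form a discrete group, which contains $v_1\omega=\omega$. After a dilation of $x$, this group is $2i\pi\Z$. Then all the residues $\rho$ of $f'$ are integers. We have $v_2=a$. So either $r=2$ and $a=0$, or the index $2$ is good and $a\rho\in\Z$. In both cases $a\in\mathbb{Q}$. Finally $f'$ is $2i\pi$-periodic and tends to $a$ or $b$ as $\re z\to\pm\infty$, whence
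\[
f'(z)=b+\sum_\zeta\rho_\zeta\frac{e^z}{e^z-\zeta},
\]
a finite nonempty sum with $\zeta\in\C^\star$ and $\rho_\zeta\in\Z\setminus\{0\}$. We obtain $b=a-\sum\rho_\zeta\in\mathbb{Q}$, and (\ref{alg}) follows by integration.
\end{proof}

It remains to count zeros and poles along a curve of initial values. The idea of comparing the numbers of preimages of the singular values is due to Halburd \cite{Ha}. Here periodicity turns it into an inequality.

\begin{proof}[End of the proof of Theorem \ref{main}]
Only finitely many initial directions give a solution to (\ref{trop}) with a zero. We fix a solution $u$ without zeros, with integer data $u_0<0<u_1$.

Let us first exclude (P). By Proposition \ref{propP}, $f$ is rational. So $a=b$, and by (\ref{sym}) the function $g$ is even, nonconstant and finite at infinity. In particular $\deg g\geq2$. The $x_j(u_0z,u_1z)$ are rational functions of $z$, each with a pole at $z=\infty$. Let $D$ be the sum of their degrees over a period. The functions $g(x_j)=x_{j+1}+x_{j-1}-ax_j$ have altogether $D\deg g$ poles, counted with multiplicity. At a pole of $g(x_j)$ the function $x_j$ is finite, so the order of this pole is at most the sum of the orders of the poles of $x_{j-1}$ and $x_{j+1}$ there. Each pole of an $x_k$ is used at most twice, and those at $z=\infty$ are not used. Hence $D\deg g<2D$, which is absurd.

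By Proposition \ref{propS}, we may therefore assume (E), and (\ref{alg}) holds. For $z>0$ we set $y_j=\exp x_j(u_0\log z,u_1\log z)$. Then $y_0=z^{u_0}$, $y_1=z^{u_1}$ and
\begin{equation}
y_{j+1}y_{j-1}=y_j^bS(y_j).
\label{mult}
\end{equation}
Since $b\in\mathbb{Q}$, the $y_j$ are algebraic functions of $z$. We regard them as meromorphic functions on one compact Riemann surface, where a power of (\ref{mult}) holds. Let $o_j(P)$ be the order of $y_j$ at a point $P$, counted positively at zeros. At the point $P_\infty$ defined by $z\to+\infty$, the $o_j$ are a fixed negative multiple of the $u_j$. So none of them vanishes there, both signs occur, and no $y_j$ is constant.

Let $D$ be the sum of the degrees of the $y_j$ over a period. Let $n_+$ and $n_-$ be the numbers of zeros and of poles of $S$ in $\C^\star$, with multiplicities. The zeros of the functions $S(y_j)$ at points where $o_j=0$ have total multiplicity $n_+D$. By (\ref{mult}), the order of such a zero is $o_{j-1}+o_{j+1}$. With $o^+=\max(o,0)$, we thus have
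\[
n_+D\leq\sum_P\ \sum_{j:\,o_j(P)=0}\left(o_{j-1}^+(P)+o_{j+1}^+(P)\right),\qquad D=\sum_P\sum_ko_k^+(P).
\]
A positive term $o_k(P)$ occurs at most twice in the first sum, and it does not occur when $P=P_\infty$. It occurs twice only if $o_{k-1}=o_{k+1}=0$, and then (\ref{mult}) gives $bo_k=0$. Therefore $n_+<2$, and $n_+<1$ unless $b=0$. The same argument with poles, where $y^bS(y)$ behaves like $y^a$, shows that $n_-<2$, and that $n_-<1$ unless $a=0$.

If $n_+=n_-=1$, then $a=b=0$ and $S$ has degree $1$. But (\ref{sym}) gives $S(y)=S(1/y)$, which is impossible. Since $S$ is not constant, after changing $x$ into $-x$ if necessary we have $n_+=1$, $n_-=0$, $b=0$ and $a=1$. Then (\ref{sym}) reads $S(y)=yS(1/y)$, so $S(y)=C(1+y)$. The first statement of Lemma \ref{lem} gives $C=1$. Hence $f(x)=\log(1+e^x)$ and $p=5$. Undoing the affine change of variable and integrating $\varepsilon^2V'=2x-f$, we obtain (\ref{dilog}).
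\end{proof}

\begin{remark}\rm
The continuity of $V''$ cannot be dropped. For any integers $r,r'\geq2$, the piecewise linear force $f_\infty$ with $a=2\cos(\pi/r)$ and $b=2\cos(\pi/r')$ makes all the solutions periodic, with period $r+r'$, see \cite{BBR,LR}.
\end{remark}

\section{Systems of $n$ particles in $\R^d$}

We return to a general operator (\ref{box}). According to \cite{RS}, on a grid of step $\varepsilon$ we have
\[
\varepsilon^2(\Box_{-\varepsilon}\Box_\varepsilon x)_k=\sum_{l=-L}^L\beta_lx_{k+l},\qquad\beta_l=\beta_{-l}=\sum_j\gamma_{j+l}\gamma_j,
\]
where $L$ is chosen so that $\beta_L\neq0$. The conditions in (\ref{box}) imply $L\geq1$. We assume that the $\beta_l$ are real. This holds for real $\gamma_j$, and for the operators $(\gamma_{-1},\gamma_0,\gamma_1)=(-\frac12+ik,-2ik,\frac12+ik)$, $k\in\R$, used in \cite{RS}. We consider the lagrangian
\begin{equation}
\mathcal{L}=\frac12\sum_{j=1}^n\left(\dot{\mathbf{x}}_j\cdot\dot{\mathbf{x}}_j-\Omega^2|\mathbf{x}_j|^2\right)-\sum_{j<k}W(|\mathbf{x}_j-\mathbf{x}_k|),\qquad\Omega\geq0.
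\label{lag}
\end{equation}
The symmetry of a pair interaction leaves no room for an exception, and none of the conditions (E), (P), (S) is needed.

\begin{theorem}
Let $n\geq2$ and $d\geq1$, and let the $\beta_l$ be real. Let $W\in\mathcal{C}^2(\R)$ be even and such that $W''$ has a finite limit at infinity. We assume that every real solution to D.E.L. for (\ref{lag}) on the grid $\varepsilon\Z$, with center of mass at the origin, is periodic. Then $W$ is quadratic.
\end{theorem}

\begin{proof}
Let $\mathbf{e}$ be a unit vector. We place one particle at $\frac{n-1}{n}x\,\mathbf{e}$ and all the others at $-\frac1nx\,\mathbf{e}$. Then D.E.L. reduces to
\begin{equation}
\sum_l\beta_lx_{k+l}=\varepsilon^2\left(\Omega^2x_k+nW'(x_k)\right)=cx_k+g(x_k),
\label{wide}
\end{equation}
where $c$ is chosen so that the even function $\varphi=g'$ tends to $0$ at infinity. This recurrence defines a diffeomorphism of $\R^{2L}$, so its solutions have a common period $p$ by \cite{Mo}. By rescaling, $p$ is also a period of all the elements of the $2L$-dimensional space $\mathcal{U}$ of real solutions to $\sum_l\beta_lu_{k+l}=cu_k$.

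Let $Z$ be the set of the integers $j$ such that the form $u\mapsto u_j$ is proportional to $u\mapsto u_0$ on $\mathcal{U}$. For $j\in Z$, the shift by $j$ acts on $\mathcal{U}$ as a real scalar of finite order, that is, as $\pm1$. Thus $Z$ is a subgroup of $\Z$. We choose $v\in\mathcal{U}$ vanishing exactly on $Z$, and $w\in\mathcal{U}$ with $w_0=1$. Let $x(s,t)$ be the solution to (\ref{wide}) which agrees with $sw+tv$ at the indices $0,\ldots,2L-1$. As $t\to+\infty$, we have $x_j/t\to v_j$, so $\varphi(x_j)\to0$ for $j\notin Z$.

Let $K\in\mathcal{U}$ be such that $K_l=0$ for $|l|<L$ and $K_L=1/\beta_L$. The derivatives $z_j=\partial_sx_j$ are bounded, and the variation of constants gives, for $j\geq0$,
\[
z_j=w_j+\sum_{L\leq i\leq j-L}K_{j-i}\,\varphi(x_i)z_i.
\]
If $i,j\in Z$, then $K_{j-i}=\pm K_0=0$. So $z_j\to w_j=\pm1$ for $j\in Z$, locally uniformly w.r.t. $s$. In other words, $x_j=w_j(s+C_j(t))+o(1)$, with $C_0=0$.

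We multiply (\ref{wide}) by $w_k$, we sum over a period and we differentiate w.r.t. $s$. Since $\beta_l=\beta_{-l}$, this gives $\sum_{j=0}^{p-1}w_j\varphi(x_j)z_j=0$. We let $t\to+\infty$ along a sequence for which each $C_j(t)$ converges in $[-\infty,+\infty]$. As $\varphi$ is even, we obtain
\[
\sum_j\varphi(s+C_j)=0,\qquad\forall s\in\R,
\]
where the sum runs over the finite limits $C_j$, among which is $C_0=0$.

The Fourier transform of $\varphi$ is thus supported by the discrete set of the real zeros of $\xi\mapsto\sum_je^{iC_j\xi}$. If $\chi$ has a smooth and compactly supported Fourier transform, then $\varphi*\chi$ is a finite sum of polynomials times imaginary exponentials. It tends to $0$ at infinity, so it vanishes. Hence $\varphi=0$ and $W''$ is constant.
\end{proof}

We end with what is left open. Theorem \ref{main} does not cover potentials whose second derivative has no finite limit at one end. Nor does it cover tails which satisfy neither (E) nor (P), Gaussian tails for instance, unless (S) holds. We know of no isochronous potential of these kinds, and we conjecture that the conclusion of Theorem \ref{main} holds for every isochronous $V\in\mathcal{C}^2(\R)$.

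\begin{thebibliography}{99}

\bibitem{BBR} A.F.~Beardon, S.R.~Bullett, P.J.~Rippon, Periodic orbits of difference equations, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995) 657--674.

\bibitem{CGM} A.~Cima, A.~Gasull, V.~Ma\~nosa, Global periodicity conditions for maps and recurrences via normal forms, arXiv:1205.0923.

\bibitem{CK} A.~Constantin, B.~Kolev, The theorem of Ker\'ekj\'art\'o on periodic homeomorphisms of the disc and the sphere, Enseign. Math. 40 (1994) 193--204.

\bibitem{Cre} J.~Cresson, Non-differentiable variational principles, J. Math. Anal. Appl. 307 (2005) 48--64.

\bibitem{CFT} J.~Cresson, G.S.F.~Frederico, D.F.M.~Torres, Constants of motion for non-differentiable quantum variational problems, Topol. Methods Nonlinear Anal. 33 (2009) 217--231.

\bibitem{CL} M.~Cs\"ornyei, M.~Laczkovich, Some periodic and non-periodic recursions, Monatsh. Math. 132 (2001) 215--236.

\bibitem{GZ} G.~Gorni, G.~Zampieri, Global isochronous potentials, Qual. Theory Dyn. Syst. 12 (2013) 407--416.

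\bibitem{Ha} R.G.~Halburd, Elementary exact calculations of degree growth and entropy for discrete equations, Proc. R. Soc. A 473 (2017) 20160831.

\bibitem{KL} M.R.S.~Kulenovi\'c, G.~Ladas, Dynamics of Second Order Rational Difference Equations, with Open Problems and Conjectures, Chapman \& Hall/CRC, 2002.

\bibitem{LR} J.C.~Lagarias, E.~Rains, Dynamics of a family of piecewise-linear area-preserving plane maps I. Rational rotation numbers, arXiv:math/0301294.

\bibitem{La} P.~Lampe, On the approximate periodicity of sequences attached to noncrystallographic root systems, arXiv:1607.04223.

\bibitem{Ly} R.C.~Lyness, Note 1581, Math. Gaz. 26 (1942) 62.

\bibitem{Me} B.D.~Mestel, On globally periodic solutions of the difference equation $x_{n+1}=f(x_n)/x_{n-1}$, J. Difference Equ. Appl. 9 (2003) 201--209.

\bibitem{Mo} D.~Montgomery, Pointwise periodic homeomorphisms, Amer. J. Math. 59 (1937) 118--120.

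\bibitem{Pa} S.J.~Patterson, The limit set of a Fuchsian group, Acta Math. 136 (1976) 241--273.

\bibitem{RS} P.~Ryckelynck, L.~Smoch, Quadratic choreographies, arXiv:1106.5351.

\bibitem{Ur} M.~Urabe, Potential forces which yield periodic motions of a fixed period, J. Math. Mech. 10 (1961) 569--578.

\end{thebibliography}

\end{document}
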